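\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Lower Bounds on the State Dimension of $\alpha$-Potential Functions for $N$-Player Stochastic Linear-Quadratic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many state variables an $\alpha$-potential function needs. For an open-loop stochastic linear-quadratic (LQ) game with $N$ players and an $n$-dimensional state, Hao and Shi represent the linear-derivative $\alpha$-potential function as the cost of an LQ control problem of dimension $n(N+1)$. For every $n$ and every even $N$, with controls in an $\mathcal H^2$-ball, we construct games in which this function has the smallest possible error, and we bound the dimension of its competitors from below. In the first game, every LQ control problem whose error is at most $6/5$ times the optimal one has dimension at least $n(N+1)$, whatever state variables it uses. In the second, for $1\le\lambda\le n/2$, an LQ problem with $\lambda$ times the optimal error needs dimension of order $nN/\lambda$, and this order is attained in that game. For each integer $\lambda\le n/16$, Gromov's waist inequality gives a third game in which order $nN/\lambda$ is still necessary for arbitrary nonlinear costs, provided that the state equation is linear with additive noise or is a Lipschitz ordinary differential equation. As an application, $N$ players with one scalar state each can force an LQ potential to have dimension of order $N^2$.
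\end{abstract}

\section{Introduction}

Equilibria of an $N$-player stochastic differential game are described by $N$ coupled optimality conditions. In a potential game, in the sense of Monderer and Shapley \cite{MS}, an equilibrium can instead be found by solving one optimization problem. Guo and Zhang \cite{GZ} characterized dynamic potential games through linear derivatives of the costs.

Few dynamic games are exactly potential. Near-potential games \cite{COP} and the $\alpha$-potential games of Guo, Li and Zhang \cite{GLZ} therefore allow the potential to miss each unilateral change of cost by at most $\alpha$. A minimizer is then an $\alpha$-Nash equilibrium. The usefulness of such a function depends on two numbers: its error $\alpha$, and the dimension of the control problem that has to be solved to minimize it.

The dimension has been lowered several times. Let $n$ be the dimension of the joint state. The general construction of \cite{GLZ} leads to a control problem on a space of probability measures. When each player's state depends only on that player's control, dimension $2n$ suffices \cite{GLZjump}, and a different construction has dimension $n$ \cite{GWZ}. Potentials on the original state also appear in closed-loop {\it linear-quadratic} (LQ) settings \cite{PZ,VKS}. For open-loop stochastic LQ games with coupled dynamics, Hao and Shi \cite{HS} attach one variational process to each player and obtain an LQ control problem of dimension $n(N+1)$. All of these are upper bounds. It is natural to ask whether the factor $N+1$ would disappear with a better choice of potential or of state variables, perhaps at the price of a larger constant in $\alpha$. We know of no earlier lower bound on this dimension.

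We show that a factor of order $N$ cannot be avoided. Let $\Phi$ be the function of \cite{HS}, and let $\alpha^*$ be the least error over all functions of the control profile. In our games $N$ is even, the controls are scalar and range over an $\mathcal H^2$-ball, and the error of $\Phi$ equals $\alpha^*$.

\begin{itemize}
\item First, the dimension $n(N+1)$ is exactly optimal among LQ control problems. There is a game in which every LQ problem with error at most $\frac65\alpha^*$ has dimension at least $n(N+1)$ (Theorem~\ref{thm:exact}). The competing problem may be time-varying and indefinite, may have multiplicative noise, and need not contain the state of the game. The threshold $6/5$ cannot be raised to $2$ (Proposition~\ref{pro:drop}).

\item Second, giving up accuracy saves only a proportional number of states. For each $\varepsilon>0$ there is a game with constant coefficients in which every LQ problem of dimension $m$ has error at least
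\[
(1-\varepsilon)\frac{nN}{4m+N}\,\alpha^* .
\]
In the same game, for each integer $1\le\lambda\le n$, dimension $nN/(2\lambda)$ suffices for error $(1+\varepsilon)\lambda\alpha^*$ (Theorem~\ref{thm:trade}).

\item Third, the obstruction is not caused by the quadratic form of the potential. For each integer $1\le\lambda\le n/16$ there is a game in which error at most $\lambda\alpha^*$ requires dimension greater than $\frac N{100}\lfloor\frac n{16\lambda}\rfloor$ (Theorem~\ref{thm:nonlinear}). This holds for control problems with arbitrary costs whose state equation is linear with additive noise, or is a nonlinear Lipschitz {\it ordinary differential equation} (ODE).
\end{itemize}

The proofs borrow from systems theory and from geometry. Bounding a dimension by the rank of the map from past inputs to future outputs goes back to Ho and Kalman \cite{HK}. Sums of first-order filters with widely separated rates are the standard example for the sharpness of the balanced truncation bound \cite{ZDG}. Step 2 of Proposition~\ref{pro:trace} is a time-varying form of the trace formula for Hankel operators \cite{FN,GO}. The continuity requirement in Section~\ref{sec:nonlinear} is modeled on nonlinear widths \cite{DHM}, and the main tool there is Gromov's waist inequality \cite{Gromov,Klartag}. These tools have to be adapted because a competing potential is constrained only through unilateral deviations.

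Our bounds concern potentials, and make no claim about other methods of finding equilibria. The examples use the state--control cross terms allowed in \cite{HS}, and their coefficients are large. We compare actual errors, rather than the estimate in terms of coefficient norms in \cite[Proposition~4.2]{HS}.

Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:exact}--\ref{sec:nonlinear} prove the three results in turn. Section~\ref{sec:app} applies the second to players with scalar states, and Section~\ref{sec:conc} records what remains open.

\subsection*{Notation}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, scalar or vector valued, and also $\|\cdot\|$ for operator norms. The space $\mathcal H^2$ consists of the real progressively measurable processes with $\E\|v\|^2<\infty$. Operators on $L^2(0,1)$ act on processes pathwise and on vectors componentwise. The relation $\Xi\simeq_i\Xi'$ means that $\Xi(u)-\Xi'(u)$ does not depend on $u_i$.

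\section{Preliminaries}\label{sec:prelim}

\subsection{LQ functionals and LQ games}

Fix a filtered probability space satisfying the usual conditions, with a Brownian motion $W=(W^\nu)$ of any finite dimension. The horizon is $[0,1]$. As in \cite[Section~5]{HS}, each player chooses a control in a ball of $\mathcal H^2$, which we take to be the closed unit ball. Other horizons and radii follow by rescaling. Let $\mathcal U$ be the set of admissible profiles $u=(u_1,\dots,u_N)$.

\begin{mydef}
An LQ functional of dimension $m\ge0$ is a map
\[
\Psi(u)=\E\Big[\int_0^1\Big(\tfrac12Z^\top QZ+Z^\top Su+\tfrac12u^\top Ru+q^\top Z+\rho^\top u\Big)dt+\tfrac12Z_1^\top GZ_1+g^\top Z_1\Big],
\]
where $Z=Z^u$ takes values in $\R^m$, has a deterministic initial value, and solves
\[
dZ=(AZ+Bu+\mathsf b)\,dt+\sum_\nu(C^\nu Z+D^\nu u+\sigma^\nu)\,dW^\nu .
\]
The coefficients are deterministic and may depend on time. The matrices are bounded, the vectors are square integrable, and no sign condition is imposed. An LQ game with state dimension $n$ is a family $J_1,\dots,J_N$ of LQ functionals that share one state equation in $\R^n$.
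\end{mydef}

Let $U$ solve $\dot U=AU$, $U_0=I$. If $u$ is $\mathcal F_s$-measurable on $[s,t]$, then
\begin{equation}\label{eq:mean}
\E[Z_t\mid\mathcal F_s]=U_tU_s^{-1}Z_s+U_t\int_s^tU_r^{-1}(B_ru_r+\mathsf b_r)\,dr .
\end{equation}

\begin{mylem}\label{lem:normal}
Let $\Psi$ be an LQ functional of dimension $m$. There are deterministic bounded matrices $\Theta_t\in\R^{N\times m}$ and $H_t=H_t^\top$, and a deterministic $\theta\in L^2$, such that
\begin{equation}\label{eq:normal}
\Psi(u)=\Psi(0)+\E\int_0^1u_t^\top\big(\Theta_tZ^u_t+\theta_t+\tfrac12H_tu_t\big)\,dt .
\end{equation}
In particular, for deterministic $u$,
\begin{equation}\label{eq:det}
\Psi(u)=\text{\rm(affine in $u$)}+\frac12\int_0^1u_t^\top H_tu_t\,dt+\iint_{s<t}u_t^\top h(t,s)u_s\,ds\,dt,
\end{equation}
where $h(t,s)=\Theta_tU_tU_s^{-1}B_s$.
\end{mylem}

\begin{proof}
Let $\frac12z^\top P_tz+\pi_t^\top z+\eta_t$ be the cost-to-go of the zero control. Its coefficients solve linear ODEs. Apply It\^o's formula to this function along $Z^u$. The terms without $u$ cancel against the running cost, and \eqref{eq:normal} remains, with
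\begin{gather*}
\Theta=B^\top P+\sum_\nu(D^\nu)^\top PC^\nu+S^\top,\qquad H=R+\sum_\nu(D^\nu)^\top PD^\nu,\\
\theta=B^\top\pi+\sum_\nu(D^\nu)^\top P\sigma^\nu+\rho .
\end{gather*}
Formula \eqref{eq:det} follows from \eqref{eq:mean}.
\end{proof}

\subsection{The error of a potential}

\begin{mydef}
The error $\alpha(\Psi)$ of a function $\Psi:\mathcal U\to\R$ is the supremum of
\[
\big|(J_i-\Psi)(\tilde u_i,u_{-i})-(J_i-\Psi)(u)\big|
\]
over all players $i$ and all admissible $u$ and $\tilde u_i$. We put $\alpha^*:=\inf_\Psi\alpha(\Psi)$, the infimum being over all functions on $\mathcal U$.
\end{mydef}

The linear-derivative potential of \cite{GLZ,HS} is
\[
\Phi(u):=\int_0^1\sum_{i=1}^N\frac{\delta J_i}{\delta u_i}(ru;u_i)\,dr,
\]
where $\frac{\delta J_i}{\delta u_i}(u;v)$ is the derivative of $J_i$ at $u$ in the direction $v$ of player $i$. Let $X^u$ be the state of the game, and let $Y^i$ be the change in the state caused by $u_i$. By \cite[Section~4.2]{HS}, $\Phi$ is an LQ functional of dimension $n(N+1)$, with state $(X^u,Y^1,\dots,Y^N)$.

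We test potentials with the mixed difference
\[
\square\Xi(v,w):=\tfrac14\big[\Xi(v+w)-\Xi(-v+w)-\Xi(v-w)+\Xi(-v-w)\big].
\]
It is bilinear when $\Xi$ is quadratic. Suppose that the four profiles $\pm v\pm w$ are admissible and that $v$ or $w$ involves only player $i$. Then the four terms form two unilateral deviations of player $i$, and so
\begin{equation}\label{eq:test}
|\square\Psi(v,w)-\square J_i(v,w)|\le\tfrac12\alpha(\Psi).
\end{equation}

\subsection{Paired games}

Let $N$ be even. Group the players into the pairs $\{1,2\},\{3,4\},\dots$, and write $i'$ for the partner of $i$. We call an LQ game \emph{paired} if
\[
J_i\simeq_iJ_0+\E\ip{u_{i'}}{Ku_i},\qquad i=1,\dots,N,
\]
for an LQ functional $J_0$ and a bounded operator $K$ on $L^2(0,1)$.

\begin{mylem}\label{lem:paired}
In a paired game,
\[
\Phi(u)=J_0(u)-J_0(0)+\frac12\sum_{i=1}^N\E\ip{u_{i'}}{Ku_i},\qquad\alpha(\Phi)=\alpha^*=\|K-K^*\| .
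\]
\end{mylem}

\begin{proof}
The formula for $\Phi$ follows from its definition. It gives $J_i-\Phi\simeq_i\frac12\E\ip{u_{i'}}{(K-K^*)u_i}$, whence $\alpha(\Phi)\le\|K-K^*\|$. Conversely, let $v$ and $w$ be deterministic unit controls of players $1$ and $2$. Then $\square(J_1-J_2)(v,w)=\ip w{(K-K^*)v}$. Applying \eqref{eq:test} to both players shows that this number is at most $\alpha(\Psi)$, for every $\Psi$.
\end{proof}

\begin{Remark}
Adding $\kappa\sum_j\E\|u_j\|^2$ to every $J_i$ and to $\Psi$ changes neither the error nor the dimension of $\Psi$. All our results therefore hold for games in which $J_1,\dots,J_N$ and $\Phi$ are uniformly convex, and we omit this term. For odd $N\ge3$, add a player with zero cost and no influence. The lower bounds then hold with $N-1$ in place of $N$.
\end{Remark}

\section{Exact optimality of the dimension $n(N+1)$}\label{sec:exact}

Let $\mathcal T_1,\mathcal T_2,\mathcal T_3$ be the three consecutive thirds of $[0,1]$. Choose a bounded $\beta:[0,1]\to\R^n$ with $\int_{\mathcal T_r}\beta\beta^\top dt=I_n$ for $r=1,2,3$. With $\sigma=100N$, consider
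\begin{equation}\label{eq:game1}
\left\{
\begin{aligned}
dX_t&=\mathbf 1_{\mathcal T_1}(t)\beta_t\Big(\sum_ju_{j,t}\,dt+\sigma\,dW^1_t\Big),\qquad X_0=0,\\
J_i(u)&=\E\int_0^1\big(\mathbf 1_{\mathcal T_2}u_{i'}+\mathbf 1_{\mathcal T_3}u_1\big)\beta^\top X\,dt .
\end{aligned}
\right.
\end{equation}
The state records only the sum of the early controls and the noise. We shall see that an accurate potential must record each summand.

\begin{mythm}\label{thm:exact}
Let $n\ge1$ and let $N\ge2$ be even. In the game \eqref{eq:game1}, $\alpha(\Phi)=\alpha^*=1$, and every LQ functional $\Psi$ with $\alpha(\Psi)\le6/5$ has dimension at least $n(N+1)$.
\end{mythm}

\begin{proof}
Put
\[
p_j=\int_{\mathcal T_1}\beta u_j\,dt,\qquad f_j=\int_{\mathcal T_2}\beta u_j\,dt,\qquad f_0=\int_{\mathcal T_3}\beta u_1\,dt,\qquad\xi=\int_{\mathcal T_1}\beta\,dW^1 .
\]
Then $\xi$ is a standard Gaussian vector and
\begin{equation}\label{eq:J1}
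J_l=\E\Big[(f_{l'}+f_0)^\top\Big(\sum_{j=1}^Np_j+\sigma\xi\Big)\Big].
\end{equation}
So the game is paired, with $J_0=\E[f_0^\top X_{1/3}]$ and $Kv=\mathbf 1_{\mathcal T_2}\beta^\top\int_{\mathcal T_1}\beta v\,dt$. This $K$ is a partial isometry with orthogonal initial and final spaces. Hence $\|K-K^*\|=1$, and Lemma~\ref{lem:paired} gives the first assertion.

Let $\Psi$ be an LQ functional of dimension $m$ with $\alpha(\Psi)\le6/5$. We use profiles with $u_j=\beta^\top p_j$ on $\mathcal T_1$, $u_j=\beta^\top f_j$ on $\mathcal T_2$, and $u_j=\mathbf 1_{\{j=1\}}\beta^\top f_0$ on $\mathcal T_3$. Here $p$ is deterministic and $f$ is $\mathcal F_{1/3}$-measurable. For such profiles,
\[
\E\|u_j\|^2=|p_j|^2+\E|f_j|^2+\mathbf 1_{\{j=1\}}\E|f_0|^2 .
\]
By \eqref{eq:mean} and \eqref{eq:normal}, there are deterministic $O_i\in\R^{n\times m}$, $o_i\in\R^n$ and $E_j\in\R^{m\times n}$ such that
\begin{gather}
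\Psi(p,f)=\Psi(p,0)+\sum_{i=0}^N\E\big[f_i^\top(O_iZ^p_{1/3}+o_i)\big]+\text{(a quadratic form in $f$ alone)},\label{eq:pf}\\
\E Z^p_{1/3}=\E Z^0_{1/3}+\sum_{j=1}^NE_jp_j .\notag
\end{gather}
It suffices to prove that the $n(N+1)$ rows of $O_0,\dots,O_N$ are linearly independent. Suppose instead that
\begin{equation}\label{eq:dep}
\sum_{i=0}^Nw_i^\top O_i=0,\qquad(w_0,\dots,w_N)\ne0 .
\end{equation}

\emph{Step 1: the noise forces $w_0$ to be small.} Assume $w_0\ne0$, and set $\eta=w_0^\top\xi/|w_0|$ and $\zeta=\E[\eta Z^0_{1/3}]$. Take $p=0$, and let $f_i=\eta v$ with $|v|=1$ be the only nonzero component of $f$. Passing from $-f$ to $f$ is a deviation of player $i$, or of player $1$ if $i=0$. By \eqref{eq:pf}, it changes $\Psi$ by $2v^\top O_i\zeta$. By \eqref{eq:J1}, it changes the cost of the deviating player by $0$ if $i\ge1$, and by $2\sigma v^\top w_0/|w_0|$ if $i=0$. Therefore
\[
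|O_i\zeta|\le\tfrac35\quad(i\ge1),\qquad w_0^\top O_0\zeta\ge\big(\sigma-\tfrac35\big)|w_0| .
\]
Multiplying \eqref{eq:dep} by $\zeta$ gives $(\sigma-\frac35)|w_0|\le\frac35N\max_{i\ge1}|w_i|$. This also holds if $w_0=0$. We may thus normalize so that
\[
\max_{i\ge1}|w_i|=1,\qquad|w_0|\le\tfrac1{160}.
\]

\emph{Step 2: three deterministic tests.} Choose $j$ with $|w_{j'}|=1$. Put $e=w_{j'}$ and $\gamma_i=w_i^\top O_iE_je$, so that $\sum_{i=0}^N\gamma_i=0$. Let $p_j$ be the only nonzero component of $p$, and let $f$ be deterministic. If $p$ or $f$ involves only player $l$, then \eqref{eq:test} reads
\begin{equation}\label{eq:test1}
\Big|\sum_{i=0}^Nf_i^\top O_iE_jp_j-(f_{l'}+f_0)^\top p_j\Big|\le\frac35 .
\end{equation}
In the following choices, the components that are not mentioned are zero.

First take $l=j'$ and $p_j=f_{j'}=e$. This gives $|\gamma_{j'}|\le\frac35$.

Next take $l=1$, $p_j=e/\sqrt2$ and $f_0=v/\sqrt2$ with $|v|=1$. This gives $|O_0E_je-e|\le\frac65$, and so $|\gamma_0|\le\frac{11}5|w_0|\le\frac1{70}$.

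Finally take $l=j$, $p_j=\frac45e$, $f_j=\pm\frac35w_j$, and $f_i=\pm w_i$ for the other $i\ge1$. These profiles are admissible for every choice of signs. Maximizing \eqref{eq:test1} over the signs yields
\[
|1-\gamma_{j'}|+\frac35\sum_{i\ne0,j'}|\gamma_i|\le\frac34 .
\]
Since $\sum_{i\ne0,j'}|\gamma_i|\ge|\gamma_{j'}|-|\gamma_0|$, the left-hand side is at least
\[
1-\tfrac25|\gamma_{j'}|-\tfrac35|\gamma_0|\ge\tfrac{19}{25}-\tfrac3{350}>\tfrac34 .
\]
This contradiction completes the proof.
\end{proof}

Some threshold is necessary, because one block of $n$ variables can always be removed by doubling the error.

\begin{mypro}\label{pro:drop}
Every LQ game with $N\ge2$ players and state dimension $n$ admits an LQ functional $\Psi$ of dimension $nN$ with $\alpha(\Psi)\le2\alpha(\Phi)$.
\end{mypro}

\begin{proof}
Identify $u_i$ with the profile whose other components vanish, and define
\[
\Psi(u):=J_N(u_N)+\int_0^1\sum_{i<N}\frac{\delta J_i}{\delta u_i}(ru_1,\dots,ru_{N-1},u_N;u_i)\,dr .
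\]
The state under $(ru_1,\dots,ru_{N-1},u_N)$ is $X^u-(1-r)\sum_{i<N}Y^i$. Hence $\Psi$ is an LQ functional with state $(X^u,Y^1,\dots,Y^{N-1})$. Put $\Delta_{ij}=\square(J_i-J_j)(u_i,u_j)=-\Delta_{ji}$. Expanding the quadratic costs gives
\[
J_i-\Phi\simeq_i\frac12\sum_{j\ne i}\Delta_{ij},\qquad\Psi=J_N(0)+\Phi+\frac12\sum_{i<N}\Delta_{iN}.
\]
For $i<N$, it follows that $J_i-\Psi\simeq_i(J_i-\Phi)|_{u_N=0}$. For the last player, $J_N-\Psi\simeq_N2(J_N-\Phi)$.
\end{proof}

\section{The trade-off between dimension and error}\label{sec:trade}

In the game \eqref{eq:game1}, the functional $J_0$ has dimension $n$ and error $2$. To rule out larger losses we need a game whose interactions are spread over many time scales.

\subsection{A game with many time scales}

For $a>0$, an integer $k\ge1$ and $b>1$, define
\[
(L_av)(t):=a\int_0^te^{-a(t-s)}v(s)\,ds,\qquad K_k:=\sum_{l=1}^kL_{b^l}.
\]
The operator $L_a$ is the compression to $(0,1)$ of the Fourier multiplier with symbol $\widehat L_a(\omega)=a/(a+\mathrm i\omega)$. The adjoint has the conjugate symbol. For $\omega>0$,
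\begin{equation}\label{eq:symbol}
\big|\widehat L_a(\omega)-\tfrac12\big|=\tfrac12,\qquad|\widehat L_a(\omega)|\le\frac a\omega,\qquad|\widehat L_a(\omega)-1|\le\frac\omega a .
\end{equation}

\begin{mylem}\label{lem:filter}
We have $0\le\ip v{K_kv}\le k\|v\|^2$. For fixed $k$ and $b\to\infty$,
\[
\ip1{K_k1}\to k,\qquad\|K_k-K_k^*\|\to1 .
\]
\end{mylem}

\begin{proof}
The real part of $\widehat K_k$ lies in $[0,k]$, which gives the first claim. For each $\omega>0$, all but at most one of the rates $b^l$ differ from $\omega$ by a factor of at least $\sqrt b$. By \eqref{eq:symbol},
\[
\|K_k-K_k^*\|\le2\sup_\omega|\operatorname{Im}\widehat K_k(\omega)|\le1+2kb^{-1/2}.
\]
The quadratic form of $L_a$ at the unit vector $e^{\mathrm i\omega t}$ equals $\int_0^1(1-t)ae^{-(a+\mathrm i\omega)t}dt$, which is within $1/a$ of $\widehat L_a(\omega)$. Taking $\omega=0$ gives $\ip1{K_k1}\to k$. Taking $\omega=b$, where $\operatorname{Im}\widehat K_k\le-\frac12$, gives $\|K_k-K_k^*\|\ge1-2k/b$.
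\end{proof}

For any constant $\sigma$, consider the game
\begin{equation}\label{eq:game2}
\left\{
\begin{aligned}
dX^l_t&=b^l\Big(-X^l_t+\sum_ju_{j,t}\Big)dt+\sigma\,dW_t^1,\qquad X^l_0=0,\qquad l=1,\dots,n,\\
J_i(u)&=\E\int_0^1u_{i'}\sum_{l=1}^nX^l\,dt .
\end{aligned}
\right.
\end{equation}
It is paired, with $J_0=0$ and $K=K_n$.

\begin{mythm}\label{thm:trade}
Let $n\ge1$, let $N\ge2$ be even, and let $\varepsilon\in(0,1)$. For all sufficiently large $b$, the game \eqref{eq:game2} has $\alpha(\Phi)=\alpha^*>0$ and the following properties.
\begin{enumerate}
\item[\rm(i)] Every LQ functional $\Psi$ of dimension $m$ satisfies
\[
\alpha(\Psi)\ge(1-\varepsilon)\frac{nN}{4m+N}\,\alpha^* .
\]
\item[\rm(ii)] For every integer $1\le\lambda\le n$, some LQ functional $\Psi$ of dimension $\frac N2\lfloor\frac{n-1}\lambda\rfloor$ satisfies $\alpha(\Psi)\le(1+\varepsilon)\lambda\alpha^*$.
\end{enumerate}
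\end{mythm}

\subsection{The lower bound}

Part (i) follows from Lemmas~\ref{lem:paired} and~\ref{lem:filter} and the next inequality. Its proof shows that a potential must respond very differently to constant and to rapidly oscillating controls, while each state variable can contribute at most $2\alpha(\Psi)$ to this difference.

\begin{mypro}\label{pro:trace}
Consider a paired game in which $J_0=0$ and $K$ is a Volterra integral operator with bounded kernel. Every LQ functional $\Psi$ of dimension $m$ satisfies
\[
(4m+N)\,\alpha(\Psi)\ge N\ip1{K1}.
\]
\end{mypro}

\begin{proof}
Write $\alpha=\alpha(\Psi)$, and let $H$ and $h$ be as in \eqref{eq:det}. All controls in this proof are deterministic.

\emph{Step 1: the effect of the past on the future is small.} Fix $\tau\in(0,1)$. Let $p$ be a profile supported in $(0,\tau)$, and let $f$ be a control of player $i$ supported in $(\tau,1)$. Since $K$ is Volterra, $\square J_i(f,p)=\ip{p_{i'}}{Kf}=0$. The profiles $\pm f\pm p$ are admissible when $\|f\|$ and all $\|p_j\|$ are at most $1/\sqrt2$. By \eqref{eq:det}, \eqref{eq:test} and homogeneity,
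\begin{equation}\label{eq:hankel}
\max_i\Big\|\sum_j\int_0^\tau h_{ij}(\cdot,s)p_j(s)\,ds\Big\|_{L^2(\tau,1)}\le\alpha\max_j\|p_j\| .
\end{equation}

\emph{Step 2: a trace bound.} Put $\bar\tau=\min(\tau,1-\tau)$. Let $\Pi$ be the permutation matrix that exchanges partners, and give $\mathcal X=L^2(0,\bar\tau)^N$ the norm $\max_j\|v_j\|$. Define $\mathcal E:\mathcal X\to\R^m$ and $\mathcal O:\R^m\to\mathcal X$ by
\[
\mathcal Ev=\int_0^{\bar\tau}U_{\tau-r}^{-1}B_{\tau-r}v(r)\,dr,\qquad(\mathcal Oz)(r)=\Pi\,\Theta_{\tau+r}U_{\tau+r}z .
\]
By \eqref{eq:hankel}, $\|\mathcal O\mathcal E\|\le\alpha$. Since $(\mathcal E\mathcal O)^{l+1}=\mathcal E(\mathcal O\mathcal E)^l\mathcal O$ for all $l$, the $m\times m$ matrix $\mathcal E\mathcal O$ has spectral radius at most $\alpha$. Hence
\[
\int_0^{\bar\tau}\sum_ih_{i'i}(\tau+r,\tau-r)\,dr=\operatorname{tr}(\mathcal E\mathcal O)\le m\alpha .
\]
Integrate over $\tau$. The substitution $(t,s)=(\tau+r,\tau-r)$ maps the domain onto $\{0<s<t<1\}$ and has Jacobian $2$. Thus
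\begin{equation}\label{eq:trace}
\sum_{i=1}^N\iint_{s<t}h_{i'i}(t,s)\,ds\,dt\le2m\alpha .
\end{equation}

\emph{Step 3: constant and oscillating controls.} Let $v$ take values $\pm1$. Apply \eqref{eq:test} to the control $v$ of player $i$ and the control $v$ of player $i'$. This gives
\[
\Big|\int_0^1H_{ii'}\,dt+\iint_{s<t}(h_{i'i}+h_{ii'})(t,s)v(t)v(s)\,ds\,dt-\ip v{Kv}\Big|\le\frac\alpha2 .
\]
Let $v$ run through the Rademacher functions, which tend weakly to zero. Both integral operators are compact, so $|\int_0^1H_{ii'}\,dt|\le\alpha/2$. Now take $v=1$ to obtain
\[
\iint_{s<t}(h_{i'i}+h_{ii'})(t,s)\,ds\,dt\ge\ip1{K1}-\alpha .
\]
Summing over the $N/2$ pairs and using \eqref{eq:trace} gives $\frac N2(\ip1{K1}-\alpha)\le2m\alpha$, as required.
\end{proof}

\subsection{A potential that attains the order}

\begin{proof}[Proof of Theorem~\ref{thm:trade}(ii)]
We replace each group of $\lambda$ consecutive time scales by one. Put $r=\lfloor(n-1)/\lambda\rfloor$ and $c_q=b^{\,n-q\lambda+1/2}$, and define
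\[
M:=\frac\lambda2I+\lambda\sum_{q=1}^rL_{c_q},\qquad\Psi(u):=\sum_{i\text{ odd}}\E\ip{u_{i'}}{Mu_i}.
\]
Then $\Psi$ is an LQ functional of dimension $rN/2$. For odd $i$,
\[
J_i-\Psi\simeq_i\E\ip{u_{i'}}{(K_n-M)u_i},\qquad J_{i'}-\Psi\simeq_{i'}\E\ip{u_{i'}}{(K_n^*-M)u_i}.
\]
Since $\alpha^*\to1$, it suffices to show that $\widehat M$ is within $\lambda/2+o(1)$ of both $\widehat K_n$ and its conjugate, uniformly in $\omega>0$, as $b\to\infty$.

Among the rates $b^l$ and $c_q$, choose one nearest to $\omega$ on the logarithmic scale. Every other rate differs from $\omega$ by a factor of at least $b^{1/4}$. By \eqref{eq:symbol}, the larger rates have symbol $1+O(b^{-1/4})$ and the smaller ones have symbol $O(b^{-1/4})$. Up to these errors there are two cases, in each of which $\varphi$ is some real number.

If the chosen rate is $b^{n-j}$ with $0\le j\le n-1$, then
\[
\widehat K_n=j+\tfrac12+\tfrac12e^{\mathrm i\varphi},\qquad\widehat M=\lambda\lfloor j/\lambda\rfloor+\tfrac\lambda2 .
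\]
The distance between them is at most $\frac{\lambda-1}2+\frac12=\frac\lambda2$. If the chosen rate is $c_q$, then
\[
\widehat K_n=q\lambda,\qquad\widehat M=q\lambda+\tfrac\lambda2e^{\mathrm i\varphi},
\]
and the distance is $\frac\lambda2$. In both cases one of the two numbers is real, so conjugating $\widehat K_n$ does not change the distance.
\end{proof}

\section{Lower bounds for nonlinear potentials}\label{sec:nonlinear}

The preceding arguments rest on ranks and traces. We now drop the quadratic structure and keep only the property that the past acts on the future through $m$ continuous parameters.

\begin{mydef}\label{def:memory}
A function $\Psi:\mathcal U\to\R$ has memory dimension at most $m$ if the following holds for every $\tau\in(0,1)$. There is an $L^2$-continuous map $z_\tau$, from the deterministic admissible profiles supported in $(0,\tau)$ to $\R^m$, such that $z_\tau(p)=z_\tau(\tilde p)$ implies
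\[
\Psi(p+f)-\Psi(p)=\Psi(\tilde p+f)-\Psi(\tilde p)
\]
for every deterministic $f$ supported in $(\tau,1)$ for which these profiles are admissible.
\end{mydef}

\begin{example}
The following functions have memory dimension at most $m$.
\begin{enumerate}
\item[\rm(a)] LQ functionals of dimension $m$. By \eqref{eq:det}, one can take $z_\tau(p)=\int_0^\tau U_s^{-1}B_sp_s\,ds$.
\item[\rm(b)] Costs $\E[\int_0^1F(t,Z_t,u_t)\,dt+G(Z_1)]$, where $Z$ solves an ODE $\dot Z=\mu(t,Z,u)$ in $\R^m$ with deterministic data, Lipschitz in $(Z,u)$. The functions $F$ and $G$ may be random and discontinuous, provided that the costs are integrable. Take $z_\tau(p)=Z^p_\tau$.
\item[\rm(c)] Costs as in {\rm(b)}, where $Z$ solves a linear equation in $\R^m$ with deterministic coefficients and additive noise. Here $Z^u-Z^0$ solves an ODE, and $Z^0$ can be absorbed into $F$ and $G$.
\end{enumerate}
\end{example}

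We use the Gaussian waist inequality of Gromov \cite{Gromov}, in the form stated in \cite[Theorem~1.1]{Klartag}. Let $1\le m\le\ell$, and let $\gamma_\ell$ and $\mathbb B^\ell$ be the standard Gaussian measure and the unit ball of $\R^\ell$. Then every continuous map $\R^\ell\to\R^m$ has a fiber $\Sigma$ with $\gamma_\ell(\Sigma+r\mathbb B^\ell)\ge\gamma_m(r\mathbb B^m)$ for all $r>0$. Integrating the tails, we get
\begin{equation}\label{eq:waist}
\E\operatorname{dist}(g,\Sigma)^2\le m\qquad\text{for }g\sim\gamma_\ell .
\end{equation}
For $m=0$ this holds trivially, with $\Sigma=\R^\ell$.

\begin{mythm}\label{thm:nonlinear}
Let $N\ge2$ be even, let $\lambda\ge1$ be an integer, and let $n\ge16\lambda$. There is an LQ game with constant coefficients, scalar controls and state dimension $n$, for which $\alpha(\Phi)=\alpha^*>0$ and the following holds. If $\Psi$ has memory dimension at most $m$ and $\alpha(\Psi)\le\lambda\alpha^*$, then
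\[
m>\frac N{100}\Big\lfloor\frac n{16\lambda}\Big\rfloor .
\]
\end{mythm}

The idea is to perturb a random control slightly on each time block, so that the memory of $\Psi$ takes the same value whatever the control was. On average, $\Psi$ then cannot tell a nearly constant control from one that is resampled on each block. The function $\Phi$ can.

\begin{proof}
Put $k=16\lambda$, $d=\lfloor n/k\rfloor$ and $\ell=dN/2$.

\emph{Step 1: the game.} By Lemma~\ref{lem:filter}, fix $b$ with $\ip1{K_k1}\ge0.98k$ and $\|K_k-K_k^*\|\le1.05$. Next fix an integer $M\ge10^4\sum_{l\le k}b^l$, and divide $[0,1]$ into $M$ equal \emph{blocks}. Divide each block into equal \emph{cells} of length $\delta$, and let $\mathsf E$ be the operator that averages over cells. Since $K_k$ is compact, we can choose $\delta$ with
\[
d\,\|K_k-\mathsf EK_k\mathsf E\|\le0.01 .
\]
Let $\beta_t\in\R^d$ have the components $\sqrt2\cos(2\pi rt/\delta)$ and $\sqrt2\sin(2\pi rt/\delta)$ for $1\le r\le\lfloor d/2\rfloor$, together with the constant $1$ if $d$ is odd. Then $|\beta_t|^2=d$, and $\beta\beta^\top$ has mean $I_d$ on each cell. Also $\beta_t=e^{-t\Lambda}\beta_0$ for a skew-symmetric matrix $\Lambda$. With $X^l\in\R^d$, consider
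\[
\left\{
\begin{aligned}
dX^l_t&=\Big((\Lambda-b^lI_d)X^l_t+b^l\beta_0\sum_ju_{j,t}\Big)dt,\qquad X^l_0=0,\qquad l=1,\dots,k,\\
J_i(u)&=\E\int_0^1u_{i'}\sum_{l=1}^k\beta_0^\top X^l\,dt .
\end{aligned}
\right.
\]
Add $n-kd$ idle coordinates. (Additive noise could be included without changing the argument.) Write $\iota v=\beta^\top v$ for $v\in L^2(0,1;\R^d)$. Since $\beta_0^\top e^{(t-s)\Lambda}\beta_0=\beta_t^\top\beta_s$, the game is paired, with $J_0=0$ and $K=\iota K_k\iota^*$.

We have $\|\iota\|^2=d$ and $\mathsf E\iota^*\iota\mathsf E=\mathsf E$. Hence $K$ is within $0.01$ of $(\iota\mathsf E)K_k(\iota\mathsf E)^*$, where $\|\iota\mathsf E\|=1$. Lemma~\ref{lem:paired} gives $\alpha(\Phi)=\alpha^*\le1.1$. Moreover $\alpha^*>0$, since a nonzero Volterra operator is not self-adjoint.

Let $\mathcal Q=[-d^{-1/2},d^{-1/2}]^\ell\subset(\R^d)^{N/2}$. Regard $y=(y_1,\dots,y_M)\in\mathcal Q^M$ as the step function equal to $y_j$ on block $j$. Let $u[y]$ be the profile in which both players of pair $q$ use the control $\iota y^{(q)}$, where $y^{(q)}$ is the $q$-th $\R^d$-component of $y$. This profile is admissible, because $\|\iota y^{(q)}\|=\|y^{(q)}\|\le1$. With $\mathsf q(y):=\ip y{K_ky}$, Lemma~\ref{lem:paired} gives
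\begin{equation}\label{eq:Phiq}
|\Phi(u[y])-\mathsf q(y)|\le0.01\cdot\tfrac N2 .
\end{equation}

Suppose, for a contradiction, that $\alpha(\Psi)\le\lambda\alpha^*$ and that $\Psi$ has memory dimension at most $m$, where $m\le dN/100=\ell/50$. A unilateral deviation changes $\Psi-\Phi$ by at most $\alpha(\Psi)+\alpha^*\le2.2\lambda$. Any two profiles are joined by $N$ such deviations, so
\begin{equation}\label{eq:osc}
\sup_{\mathcal U}(\Psi-\Phi)-\inf_{\mathcal U}(\Psi-\Phi)\le2.2\lambda N .
\end{equation}
In particular, $\Psi$ is bounded.

\emph{Step 2: $\Psi$ is additive on a large product set.} Write $\psi(y)=\Psi(u[y])$. Let $\chi:\R^\ell\to\mathcal Q$ clip each coordinate to $[-1,1]$ and then divide it by $\sqrt d$. This map is odd and $d^{-1/2}$-Lipschitz. For $j=1,\dots,M-1$ in turn, apply the waist inequality to the continuous map
\[
x\longmapsto z_{j/M}\big(u[y_1^\circ,\dots,y_{j-1}^\circ,\chi(x),0,\dots,0]\big).
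\]
Let $\Sigma_j$ be the resulting fiber, and choose $y_j^\circ\in\chi(\Sigma_j)$. For the last block put $\Sigma_M=\R^\ell$ and $y_M^\circ=0$.

Let $y_j\in\chi(\Sigma_j)$ for every $j$. By Definition~\ref{def:memory},
\[
\psi(y^\circ_{<j},y_j,y_{>j})-\psi(y^\circ_{<j},y^\circ_j,y_{>j})=\psi(y^\circ_{<j},y_j,0)-\psi(y^\circ_{<j},y^\circ_j,0)=:\psi_j(y_j).
\]
Summing over $j$ gives
\begin{equation}\label{eq:add}
\psi(y)=\psi(y^\circ)+\sum_{j=1}^M\psi_j(y_j).
\end{equation}

\emph{Step 3: two random profiles with the same marginals.} By \eqref{eq:waist} and $m<\ell/49$, there are Borel maps $\pi_j:\R^\ell\to\Sigma_j$ with countable range such that
\[
\E|\pi_j(g)-g|^2\le\ell/49\qquad\text{for }g\sim\gamma_\ell .
\]
To obtain them, choose an almost nearest point in a countable dense subset of $\Sigma_j$. Let $g_1,\dots,g_M$ be independent with law $\gamma_\ell$. They are defined on an auxiliary probability space and serve only to average over deterministic profiles. Define slow and fast step functions by
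\[
y^{\rm s}_j=\chi(\pi_j(g_1)),\qquad y^{\rm f}_j=\chi(\pi_j(g_j)).
\]
These take countably many values, so no measurability of $\Psi$ is needed. For each $j$, the variables $y_j^{\rm s}$ and $y_j^{\rm f}$ have the same law. By \eqref{eq:add},
\begin{equation}\label{eq:same}
\E\psi(y^{\rm s})=\E\psi(y^{\rm f}).
\end{equation}

\emph{Step 4: $\Phi$ separates the two profiles.} By Lemma~\ref{lem:filter},
\[
[y]:=\Big(\frac2{kN}\,\E\,\mathsf q(y)\Big)^{1/2}
\]
is a seminorm on random step functions, and $[y]^2\le\frac2N\E\|y\|^2$. Put $x_j^{\rm s}=\chi(g_1)$ and $x_j^{\rm f}=\chi(g_j)$. Since $\chi$ is $d^{-1/2}$-Lipschitz and $\ell/d=N/2$,
\[
[y^{\rm s}-x^{\rm s}]\le\tfrac17,\qquad[y^{\rm f}-x^{\rm f}]\le\tfrac17 .
\]
A standard normal variable $\eta$ has $\E\min(\eta^2,1)=1-\sqrt{2/(\pi e)}>\frac12$. Therefore
\[
[x^{\rm s}]^2\ge\frac{\ip1{K_k1}}{2k}\ge0.49 .
\]
The $x^{\rm f}_j$ are independent and centered, so only pairs of times in the same block contribute to $\E\,\mathsf q(x^{\rm f})$. The kernel of $K_k$ is at most $\sum_lb^l$, whence $[x^{\rm f}]^2\le M^{-1}\sum_lb^l\le10^{-4}$. It follows that
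\[
[y^{\rm s}]^2-[y^{\rm f}]^2\ge\big(0.7-\tfrac17\big)^2-\big(0.01+\tfrac17\big)^2>0.28 .
\]
By \eqref{eq:Phiq},
\[
\E\Phi(u[y^{\rm s}])-\E\Phi(u[y^{\rm f}])\ge0.14kN-0.01N=(2.24\lambda-0.01)N>2.2\lambda N .
\]
This is incompatible with \eqref{eq:osc} and \eqref{eq:same}.
\end{proof}

\section{Application: players with one state each}\label{sec:app}

Suppose that each player steers one scalar state, so that $n=N$ and
\begin{equation}\label{eq:own}
dX_t=(AX_t+u_t)\,dt+\sigma\,dW_t
\end{equation}
with constant matrices $A$ and $\sigma$. If $A$ is diagonal, the constructions of \cite{GLZjump} and \cite{GWZ} have dimensions $2N$ and $N$. For general $A$, the construction of \cite{HS} has dimension $N(N+1)$. Coupling through the drift alone can make this quadratic growth necessary.

\begin{mycor}
Let $N\ge2$ be even and let $\varepsilon\in(0,1)$. There is an LQ game with constant coefficients and state equation \eqref{eq:own}, with $A$ symmetric and negative definite, for which $\alpha(\Phi)=\alpha^*>0$ and the following holds. For every $\lambda\ge1$, each LQ functional $\Psi$ with $\alpha(\Psi)\le\lambda\alpha^*$ has dimension at least
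\[
(1-\varepsilon)\frac{N^2}{4\lambda}-\frac N4 .
\]
\end{mycor}

\begin{proof}
Choose an orthogonal $N\times N$ matrix $V$ with no zero entry, and let $e_1,\dots,e_N$ be the standard basis. Set
\[
A=-V\operatorname{diag}(b,\dots,b^N)V^\top,\qquad c_i=\sum_{l=1}^N\frac{b^l}{V_{il}}\,Ve_l,\qquad J_i(u)=\E\int_0^1u_{i'}\,c_i^\top X\,dt .
\]
Then $c_i^\top e^{tA}e_i=\sum_lb^le^{-b^lt}$ for every $i$. So the game is paired, with $J_0=0$ and $K=K_N$. For large $b$, the claim follows from Lemmas~\ref{lem:paired} and~\ref{lem:filter} and Proposition~\ref{pro:trace}.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

Let $m_\lambda(n,N)$ be the least $m$ such that every LQ game with $N$ players and state dimension $n$ admits an LQ functional of dimension $m$ with error at most $\lambda\alpha(\Phi)$. For even $N$, the construction of \cite{HS} and our results give
\[
m_\lambda(n,N)=n(N+1)\quad\Big(1\le\lambda\le\frac65\Big),\qquad\frac N4\Big(\frac n\lambda-1\Big)\le m_\lambda(n,N)\le nN\quad(\lambda\ge2).
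\]
Thus $m_\lambda(n,N)$ has order $nN$ for every fixed $\lambda$ and all $n\ge2\lambda$.

Two questions are left open. We have shown that dimension of order $nN/\lambda$ suffices in the game \eqref{eq:game2}, but not that dimension of order $n+nN/\lambda$ suffices in every LQ game. Also, Theorem~\ref{thm:nonlinear} does not cover general nonlinear state equations driven by noise, since their costs need not have finite memory dimension.

\end{document}
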